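# One Swap at a Time: A Short Proof of the Mennle–Seuken Theorem on Hybrid Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mennle and Seuken (2013) studied mixtures of a strategyproof random assignment mechanism with a second mechanism that is upper invariant and weakly less varying than the first. Their main theorem says that, in any finite setting and for any $r<1$, some positive share of the second mechanism keeps the mixture $r$-partially strategyproof, and that the degree of strategyproofness weakly decreases in this share. We give a short, self-contained proof: a misreport can be sorted into the truth by adjacent swaps, and one inequality shows that none of these swaps hurts the agent. The resulting bound on the share is at least as good as the original one. We also determine exactly which mechanisms can be mixed in this way with a given strategyproof one, and we use Hall's theorem to shorten the application to Random Serial Dictatorship and Probabilistic Serial.

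## 1. Introduction

In the *assignment problem*, agents rank indivisible objects, and a mechanism distributes the objects without using money. Incentives, efficiency, and fairness are in conflict here. With four or more agents and equally many objects, no strategyproof mechanism is ordinally efficient and treats equals equally (Bogomolnaia and Moulin, 2001).

Mennle and Seuken (2013) proposed a compromise: run a more efficient mechanism $\psi$ with probability $\beta$, and a strategyproof mechanism $\varphi$ otherwise. Efficiency comparisons for this *hybrid* follow from linearity. The substantial question concerns its incentives, and their Theorem 1 answers it. This paper gives a simpler proof of that theorem under the same hypotheses.

### 1.1 A Short Proof for Partially Strategyproof Hybrids

A mechanism is *$r$-partially strategyproof* if truthful reporting is optimal for every agent whose utility, measured from its last choice, shrinks by at least the factor $r$ from each object to the next. The theorem guarantees this property for small $\beta>0$ when $r<1$ and the pair $(\varphi,\psi)$ is *hybrid-admissible*. Besides strategyproofness of $\varphi$, this places two restrictions on a swap of adjacent objects in an agent's report. Under $\psi$, the swap must not affect the agent's chances for objects ranked above the pair. It must also leave the agent's assignment under $\psi$ unchanged whenever it does so under $\varphi$.

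Our proof takes any misreport and raises the best misplaced object, say $a$, by one position. Under $\varphi$, some probability $\delta$ moves from a worse object to $a$, which gains at least $(1-r)\delta u(a)$. Under $\psi$, no object better than $a$ is affected, so the loss is at most $C\delta u(a)$ for a constant $C$. For small $\beta$ the gain prevails, and repeating the step leads to the truthful report.

### 1.2 Scope of the Argument

The proof permits every $\beta\le(1-r)/(C+1-r)$, and for $0<r<1$ no better bound in terms of $r$ and $C$ holds. For strategyproof $\varphi$, it also yields a condition on $\psi$ that is necessary and sufficient for suitable hybrids to exist for all $r<1$. Finally, we shorten the other long proof of Mennle and Seuken (2013), which shows that Probabilistic Serial (PS) is weakly less varying than Random Serial Dictatorship (RSD). The proof of the main theorem depends on none of these additions.

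**Organization of this paper:** Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 contains the complete proof of the main theorem, followed by the tightness results. Section 5 treats RSD and PS, and Section 6 gives a summary.

## 2. Related Work

The theorem and the notion of hybrid-admissibility are due to Mennle and Seuken (2013), whose proof is the only one we know in the literature. Partial strategyproofness is developed in (Mennle and Seuken, 2021). Upper invariance comes from Hashimoto et al. (2014).

The original proof compares the truthful report with an arbitrary misreport in a single estimate. Its key lemma locates the best object whose probability under $\varphi$ differs between the two reports. A first sequence of swaps, together with an argument that their effects cannot cancel, reduces to the case where the reports agree above that object. The lemma then bounds the total gain under $\psi$, and it runs a second sequence of swaps in the opposite direction to bound the total loss under $\varphi$. Both sequences are analyzed with the authors' axiomatic decomposition of strategyproofness.

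Reasoning by adjacent swaps is classical. Gibbard (1977) showed that strategyproof random schemes are *localized* and *nonperverse*. This is our Lemma 1, and we include its short proof. Carroll (2012) proved that local incentive constraints imply strategyproofness on many domains. Cho (2016) related them to *mistake monotonicity*, the property that larger misreports are weakly worse. Mennle and Seuken (2020) showed that the local constraints for the bound $r$ imply $r^2$-partial strategyproofness. One could deduce the existence of suitable hybrids from that result by checking the local constraints at $\sqrt r$. However, this moves the work into its proof, which constructs a line segment in utility space, controls when the segment crosses the indifference hyperplanes, and telescopes along the resulting swaps.

We keep two ideas from the original proof: the order of sorting, which Mennle and Seuken call the *canonical transition*, and the balancing of a gain under $\varphi$ against a loss under $\psi$. Our observation is that the balance holds at each individual swap. Distant reports therefore never have to be compared directly. This removes the key lemma, including the search for the first affected object, the no-cancellation argument, and the second sequence of swaps.

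## 3. Formal Model

We fix a *setting*: a finite set $N$ of agents, a set $M$ of $m$ objects, and positive integer capacities $q_j$ with $\sum_j q_j\ge |N|$. Each agent $i$ reports a strict order $P_i$ on $M$, and $P_{-i}$ denotes the other agents' reports. A *mechanism* $f$ gives each agent a probability vector $f_i(P_i,P_{-i})\in\mathbb R^M$, and the probabilities for object $j$ sum to at most $q_j$. We write $e_j$ for the unit vector of object $j$.

For an order $P$, let $U_P$ be the set of utility functions $u:M\to\mathbb R_{\ge0}$ that strictly decrease along $P$. The expected utility of a probability vector $x$ is $\langle u,x\rangle$. (If ties are admitted in $U_P$, Theorem 1 and its proof hold unchanged.)

**Definition 1 (Hybrid).** The *hybrid* of mechanisms $\varphi$ and $\psi$ with *mixing factor* $\beta\in[0,1]$ is $h^\beta=(1-\beta)\varphi+\beta\psi$.

**Definition 2 (Swap).** A *swap raising $a$ over $b$* consists of an agent $i$, reports $P_{-i}$, and two orders
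$$Q:\ \ldots\succ b\succ a\succ\ldots\qquad\text{and}\qquad Q':\ \ldots\succ a\succ b\succ\ldots$$
that differ only in this adjacent pair. Its *effect* under $f$ and the *probability that it moves* are
$$\Delta f=f_i(Q',P_{-i})-f_i(Q,P_{-i}),\qquad \|\Delta f\|=\sum_{j\in M}\max\{-\Delta f(j),0\}.$$

The entries of $\Delta f$ sum to zero, so $\|\Delta f\|=0$ only if $\Delta f=0$.

## 4. Partially Strategyproof Hybrids

### 4.1 Incentive Concepts

**Definition 3 (URBI).** Let $r\in[0,1]$. A function $u\in U_P$ satisfies *uniformly relatively bounded indifference*, URBI($r$), if
$$u(b)-\min u\ \le\ r\,\bigl(u(a)-\min u\bigr)\qquad\text{whenever }P:a\succ b.$$

**Definition 4 (Full and Partial Strategyproofness).** A mechanism $f$ is *strategyproof* if
$$\langle u,\ f_i(P,P_{-i})-f_i(Q,P_{-i})\rangle\ge0\tag{1}$$
for all $i,P_{-i},P,Q$ and all $u\in U_P$. It is *$r$-partially strategyproof* if (1) holds for those $u\in U_P$ that satisfy URBI($r$). Its *degree of strategyproofness* $\rho(f)$ is the supremum of all such $r\in[0,1]$, or $0$ if there are none.

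We need one standard fact about strategyproof mechanisms.

**Lemma 1 (Gibbard, 1977).** *If $\varphi$ is strategyproof, then every swap raising $a$ over $b$ has $\Delta\varphi=\delta(e_a-e_b)$ with $\delta=\|\Delta\varphi\|\ge0$.*

*Proof.* The indicator function of an initial segment of $Q'$ is a limit of functions in $U_{Q'}$. By (1), $\Delta\varphi$ therefore has a nonnegative sum over each initial segment of $Q'$. Likewise, it has a nonpositive sum over each initial segment of $Q$. For $j\notin\{a,b\}$, the segments ending just before $j$ and at $j$ belong to both orders, so $\Delta\varphi(j)=0$. Hence $\Delta\varphi=\delta(e_a-e_b)$, and the segment of $Q'$ ending at $a$ gives $\delta\ge0$. ∎

### 4.2 Construction by Single Swaps

**Definition 5 (Hybrid-Admissible).** We call $(\varphi,\psi)$ *hybrid-admissible* when the following hold:

1. $\varphi$ is strategyproof.
2. $\psi$ is *upper invariant*: at every swap, $\Delta\psi(j)=0$ for all objects $j$ ranked above the swapped pair.
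3. $\psi$ is *weakly less varying* than $\varphi$: at every swap, $\Delta\varphi=0$ implies $\Delta\psi=0$.

There are only finitely many swaps. The third condition is thus equivalent to the existence of a constant $C>0$ with
$$\|\Delta\psi\|\le C\,\|\Delta\varphi\|\qquad\text{at every swap.}\tag{2}$$

The following is Theorem 1 of Mennle and Seuken (2013), with an explicit bound added to the first statement.

**Theorem 1.** *In any setting, let $(\varphi,\psi)$ be hybrid-admissible, and choose $C>0$ as in (2).*

1. *For every $r\in[0,1)$, some hybrid with $\beta>0$ is $r$-partially strategyproof. Indeed, $h^\beta$ has this property whenever*
$$0\le\beta\le\frac{1-r}{C+1-r}.\tag{3}$$
2. *The degree of strategyproofness $\rho(h^\beta)$ is weakly decreasing in $\beta\in[0,1]$.*

*Proof. Statement 1.* Fix an agent $i$, reports $P_{-i}$, a true order $P:a_1\succ\dots\succ a_m$, and $u\in U_P$ satisfying URBI($r$). Subtracting a constant, we may assume $u(a_m)=0$.

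Let $Q\ne P$ be any report, and let $k$ be the first position where it differs from $P$. Then $Q$ begins with $a_1,\dots,a_{k-1}$ and ranks $a=a_k$ below position $k$. Raise $a$ over the object $b$ directly above it, and put $\delta=\|\Delta\varphi\|$.

The object $b$ is one of $a_{k+1},\dots,a_m$, so $u(b)\le r\,u(a)$. Lemma 1 gives
$$\langle u,\Delta\varphi\rangle=\delta\,\bigl(u(a)-u(b)\bigr)\ \ge\ (1-r)\,\delta\,u(a).$$
By upper invariance, $\Delta\psi$ vanishes on $a_1,\dots,a_{k-1}$. All other objects have utility in $[0,u(a)]$, so
$$\langle u,\Delta\psi\rangle\ \ge\ -\|\Delta\psi\|\,u(a)\ \ge\ -C\,\delta\,u(a).$$
Together with (3), this yields
$$\langle u,\Delta h^\beta\rangle\ \ge\ \bigl[(1-\beta)(1-r)-\beta C\bigr]\,\delta\,u(a)\ \ge\ 0.\tag{4}$$
Thus the swap does not lower the agent's expected utility. It also reduces by one the number of pairs ranked differently than in $P$. Repeating the step leads from $Q$ to $P$, so reporting $P$ is at least as good as reporting $Q$.

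*Statement 2.* For $0\le\beta'<\beta$ we have $h^{\beta'}=(1-\beta'/\beta)\,\varphi+(\beta'/\beta)\,h^\beta$. The constraints (1) are linear in the mechanism, and $\varphi$ satisfies all of them. So $h^{\beta'}$ satisfies every constraint that $h^\beta$ does, and $\rho(h^{\beta'})\ge\rho(h^\beta)$. ∎

As in the original theorem, the monotonicity is weak, since $\rho(h^\beta)$ is constant when $\psi=\varphi$.

### 4.3 Tightness of the Bound and of the Conditions

The original proof gives the bound $\varepsilon(1-r)/(\varepsilon(1-r)+1)$, where $\varepsilon$ is the smallest nonzero amount by which an agent can change one of its probabilities under $\varphi$. This is (3) with $C=1/\varepsilon$, a choice that always satisfies (2) because $\|\Delta\psi\|\le1$. Any smaller valid $C$ improves the bound. In terms of $C$ and $r\in(0,1)$, no further improvement is possible.

**Example 1.** Take one agent and three objects $a,b,c$. Given $C>0$, choose $\delta\in(0,1]$ with $C\delta\le1$. Let $\varphi$ assign the reported first choice with probability $\delta$ and $c$ otherwise. Let $\psi$ assign $(1-C\delta)e_a+C\delta e_c$ if $a$ is reported first, and $e_a$ otherwise.

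Only swaps of the first two positions have an effect, and these have $\|\Delta\varphi\|=\delta$ and $\|\Delta\psi\|\le C\delta$. So the pair is hybrid-admissible and satisfies (2). For $0<r<1$, the utility function $(1,r,0)$ satisfies URBI($r$). Its advantage from reporting $a\succ b\succ c$ instead of $b\succ a\succ c$ is $\delta[(1-\beta)(1-r)-\beta C]$, which is negative as soon as $\beta$ exceeds the bound in (3).

Mennle and Seuken showed that none of their three conditions can simply be omitted. Because our proof treats each swap separately, it also shows exactly how far the third can be weakened.

**Proposition 1.** *In any setting, let $\varphi$ be strategyproof and let $\psi$ be arbitrary. The following are equivalent:*

1. *For every $r\in[0,1)$, some $h^\beta$ with $\beta>0$ is $r$-partially strategyproof.*
2. *$\psi$ is upper invariant, and at every swap raising $a$ over $b$ with $\Delta\varphi=0$, the vector $\Delta\psi$ is a nonnegative multiple of $e_a-e_b$.*

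Appendix B.1 contains the proof.

## 5. Application to RSD and PS

Appendix A describes the two mechanisms. RSD is strategyproof because the objects available at an agent's turn do not depend on its report. PS is upper invariant because a swap cannot alter the eating process until all objects above the pair are exhausted. The remaining condition is Theorem 3 of Mennle and Seuken (2013).

**Theorem 2.** *In any setting, every swap with $\Delta\mathrm{PS}\ne0$ also has $\Delta\mathrm{RSD}\neq0$.*

*Proof outline (full proof in Appendix B.2).* If the swap matters under PS, then at some time $t<1$ the agent chooses between the two swapped objects. Any nonempty set of objects exhausted by then has been eaten by more agents than it has units. Hall's theorem therefore provides other agents who remove exactly the exhausted objects under serial dictatorship, leaving our agent with the same choice.

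The plan of reproducing a state of PS by a serial dictatorship is Mennle and Seuken's. Hall's theorem replaces their iterated exchange argument. Their comparison of exhaustion times across the two reports and their non-bossiness lemma are not needed.

**Corollary 1.** *For every setting and every $r\in[0,1)$, some hybrid of RSD with a positive share of PS is $r$-partially strategyproof.*

## 6. Conclusion

For a hybrid-admissible pair and a mixing factor satisfying (3), an agent whose utility satisfies URBI($r$) never loses by raising its best misplaced object one position. This fact and linearity give both parts of the Mennle–Seuken theorem. Each hypothesis has one role in the estimate: strategyproofness of $\varphi$ supplies the gain, upper invariance limits the value of what $\psi$ can take away, and the weakly less varying condition limits its amount.

## Appendix

### A. Mechanisms

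**Random Serial Dictatorship.** The agents are put in a uniformly random order. Each in turn takes one unit of its highest-ranked object that is still available.

**Probabilistic Serial.** Object $j$ is treated as a divisible good of size $q_j$. From time $0$ to time $1$, each agent eats at unit speed from its highest-ranked object that is not yet exhausted. The amounts it eats are its probabilities.

### B. Omitted Proofs

#### B.1 Proof of Proposition 1

*2 implies 1.* Choose $C>0$ so that the inequality in (2) holds at all swaps with $\Delta\varphi\ne0$, and follow the proof of Theorem 1. At those swaps, (4) holds as before. At any other swap used in that proof, $\langle u,\Delta h^\beta\rangle=\beta\langle u,\Delta\psi\rangle\ge0$ because $u(a)\ge u(b)$.

*1 implies 2.* Consider a swap from $Q$ to $Q'$ with $\Delta\varphi=0$, so that $\Delta h^\beta=\beta\Delta\psi$. Every $u$ in $U_Q$ or $U_{Q'}$ satisfies URBI($r$) for some $r<1$. Hence $\langle u,\Delta\psi\rangle$ is nonnegative on $U_{Q'}$ and nonpositive on $U_Q$. These are the only inequalities used in the proof of Lemma 1, so $\Delta\psi$ is a nonnegative multiple of $e_a-e_b$.

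For upper invariance, choose $\beta>0$ such that $h^\beta$ is $\tfrac12$-partially strategyproof, and consider any swap from $Q$ to $Q'$. Suppose that $\Delta h^\beta(j)\ne0$ for some object $j$ above the pair, and take the highest such $j$. For each of $Q$ and $Q'$, give utility $t^\ell$ to the object in position $\ell$. Both utility functions satisfy URBI($\tfrac12$) when $0<t\le\tfrac12$. For small $t$, their inner products with $\Delta h^\beta$ both have the strict sign of $\Delta h^\beta(j)$. But (1) requires one to be nonpositive and the other nonnegative, a contradiction. So $\Delta h^\beta$ vanishes above the pair. By Lemma 1 so does $\Delta\varphi$, and hence so does $\Delta\psi$. ∎

#### B.2 Proof of Theorem 2

We use Hall's (1935) theorem: a finite bipartite graph has a matching that covers one side if every subset of that side has at least as many neighbors as elements.

Let agent $i$ raise $a$ over $b$, and let $A$ be the set of objects above the pair. The orders $Q$ and $Q'$ select the same object from a set of available objects unless that set contains both $a$ and $b$ and is disjoint from $A$. If no such set occurs before time $1$ in the eating process under $Q$, then the process under $Q'$ is identical. So $\Delta\mathrm{PS}\ne0$ implies that, under $Q$, there is a time $t<1$ at which the set $S$ of exhausted objects contains $A$ but neither $a$ nor $b$.

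Join each of the $q_j$ units of each object $j\in S$ to all agents other than $i$ who have eaten a positive amount of $j$. For nonempty $T\subseteq S$, all $q(T)=\sum_{j\in T}q_j$ units have been eaten by time $t$, and each agent has eaten less than one unit. So more than $q(T)$ agents have eaten from $T$, and at least $q(T)$ of them differ from $i$. By Hall's theorem, all units of $S$ can be matched to distinct agents other than $i$, each of whom has eaten from its matched object.

Order the matched agents by the times at which their objects were exhausted, breaking ties arbitrarily. Put $i$ next and the remaining agents last. An agent matched to $j$ began eating $j$ only when all objects that it ranks higher were exhausted. Those objects therefore lie in $S$ and ran out strictly before $j$. By induction along the order, each matched agent takes its matched object under serial dictatorship: all objects that it ranks higher are gone, and a unit of its own remains.

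Agent $i$ thus faces exactly $M\setminus S$, and takes $b$ under $Q$ but $a$ under $Q'$. For every other order of the agents, the swap either leaves $i$'s object unchanged or changes it from $b$ to $a$. Hence $\Delta\mathrm{RSD}(a)>0$. ∎
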